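# Replicable bandits with many optimal arms

Claude

*Autonomous unpublished manuscript*

## Abstract

For a reservoir of arms with a proportion $p$ of optimal arms and a gap $\Delta$, de Heide, Cheshire, Ménard and Carpentier obtained regret logarithmic in the horizon $T$, and an identification error of order $\exp(-cTp\Delta^2/\log T)$. We prove that neither guarantee can be strengthened to a *replicable* one, in which two runs on the same arms with independent rewards make the same choices with probability $1-\rho$. For cumulative regret we determine the minimax rate up to absolute constants. For fixed $p,\rho$ and small $\Delta$ it is $(\log T)^{3/2}/\Delta$. If $\Delta$ is unknown, logarithmic regret is impossible even on a fixed two-point reservoir, and the optimal order in $T$ is $\log T\log\log T$. With finitely many arms, by contrast, replicability is known to be asymptotically free. For best-arm identification, the larger of the probabilities of error and of disagreement is at best $\exp(-\Theta(\Delta\sqrt{pT}))$, even when the reservoir is known. This is the rate of naive subsampling.

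## 1 Introduction

A learner facing infinitely many arms can succeed if a fraction $p$ of them is optimal. The obvious strategy is to draw enough arms to be sure of holding an optimal one, and then to test each of them with high confidence. This pays for confidence twice. It has regret of order $\log^2T$, and it recommends a sub-optimal arm with probability $\exp(-c\sqrt T)$.

De Heide et al. [3] showed how to pay only once. Their algorithms treat optimal arms as expendable. Each arm is tested coarsely, so some optimal arms are lost, but enough of them survive. Which ones survive is decided by the noise. Two laboratories screening the same candidates with the same protocol will therefore run different experiments and report different winners.

In this paper we ask whether the results of [3] can be improved by removing this instability. They cannot, and we determine the rates that remain possible in both of their settings.

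### 1.1 Setting

A *reservoir* $\nu$ is a probability distribution over reward laws on $[0,1]$. An arm is optimal if it has the largest mean $\mu^*$ of the reservoir. As in [3], $\mathfrak B_{\Delta,p}$ is the class of reservoirs in which a random arm is optimal with probability at least $p$, and otherwise has mean at most $\mu^*-\Delta$.

Arms $1,2,\dots$ are drawn independently from $\nu$. We call this sequence the *list*, and write $\mu_j$ for the mean of arm $j$. Given the list, each arm has its own i.i.d. sequence of rewards. The learner knows $T$ and has an independent random seed $U$. In round $t$ it chooses $a_t\in\{1,\dots,T\}$ and sees the next reward of that arm.

**Cumulative regret setting.** The loss is $R(T)=\sum_{t\le T}(\mu^*-\mu_{a_t})$.

**Best-arm identification setting.** After round $T$ the learner recommends $\hat a\in\{1,\dots,T\}$. The loss is $\mathrm{err}(T)=\mathbb P(\mu_{\hat a}<\mu^*)$.

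**Replicability.** Following [4, 9], run the algorithm twice with the same seed and the same list, but with independent rewards. Let $\mathrm{dis}(T)$ be the probability that the two runs differ in some pull or in the recommendation. This probability is also taken over the seed and the list. The algorithm is *$\rho$-replicable on $\nu$* if $\mathrm{dis}(T)\le\rho$. We write $\mathrm{dis}_{\rm out}(T)$ for the probability that the recommendations differ.

Throughout, $p\le1/16$, $\Delta\le1/8$ and $\rho\le1/16$. We put
$$L=\frac{\log T}{p},\qquad \ell=\log\frac1p,\qquad z=\Delta\sqrt{pT}.$$
The letters $c,C,T_0$ denote positive absolute constants, which we have not optimized.

### 1.2 Contributions

**Cumulative regret.** Among algorithms that are $\rho$-replicable on $\mathfrak B_{\Delta,p}$, the minimax regret on that class is of order
$$\mathcal R=\min\left\{\frac{L^{3/2}\sqrt\ell}{\rho\Delta},\ \frac{L\ell}{\Delta^2}\right\}$$
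(Theorems 1 and 2). The first term is the smaller one when $\Delta\le\rho\sqrt{\ell/L}$. Without replicability, Sampling UCB [3] has regret $O(L\log(1/\Delta)/\Delta)$. At $\Delta=1/\log T$, for instance, replicability raises the regret from $O(\log^2T\log\log T)$ to $\Theta(\log^{5/2}T)$.

**Best-arm identification.** On a single two-point reservoir, known to the learner, every algorithm satisfies
$$\max\{\mathrm{err}(T),\mathrm{dis}(T)\}\ \ge\ \tfrac1{50}\exp\big(-6\Delta\sqrt{pT}\big).$$
Subsampling followed by uniform allocation matches this exponent up to a constant (Theorems 5 and 6). The same exponent holds when only the recommendations must agree, provided that agreement is also required at smaller proportions of optimal arms.

**Adaptation to $\Delta$.** Sampling UCB needs $p$ but not $\Delta$, and has regret $O(\log T)$ on each fixed reservoir. A replicable algorithm can achieve this if it knows $\Delta$. If it adapts to $\Delta$, its regret on a fixed two-point reservoir is $\Omega(\log T\log\log T)$, and this order is attained (Theorems 3 and 4).

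### 1.3 Related work

**Finite number of arms.** Replicability was defined by Impagliazzo et al. [9] and brought to bandits by Esfandiari et al. [4]. With $K$ arms and gaps $\Delta_i$, Komiyama et al. [14] obtain regret
$$O\Big(\sum_i\Delta_i^{-1}\big(\log T+K^2\rho^{-2}\log(K\rho^{-1}\log T)\big)\Big),$$
so replicability is asymptotically free. With $K\approx L$ arms, this expression is of order $\log^3T\log\log T$.

The closest lower bound is that of Deb and Banerjee [2]. They show that a factor $K/\rho^2$ over $\sum_i1/\Delta_i$ is unavoidable in the worst case, up to logarithmic factors. Their bound concerns a fixed set of arms. Here the learner decides how many arms to open and may abandon any of them. Moreover, the whole effect is logarithmic, so no logarithm may be lost in the proof.

**Large to infinite number of arms.** Aziz et al. [1] find a good arm with $\log^2(1/\delta)$ dependence on the confidence. The square was removed in [3] and, for more general reservoirs, by Zhao et al. [17] and Gong and Sellke [6]. Theorem 6 shows that it comes back under replicability. Worst-case regret with several optimal arms is studied in [11, 18]. Jamieson et al. [10] showed that a fixed sample size per arm costs a factor $\log(1/p)$, and our factor $\ell$ has the same origin. To our knowledge, replicability has not been studied for reservoirs.

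**Rounding and canonical search.** Hopkins et al. [8] related replicable estimation to isoperimetry, and this viewpoint underlies our regret lower bounds. Our first algorithm uses the squared-cosine rounding behind the spherical cubes of Kindler et al. [12]. Finding a canonical optimal arm is a noisy relative of the FIND1 problem studied by Goldwasser et al. [5].

## 2 Cumulative regret

We first give an algorithm, then a matching lower bound, and finally the cost of not knowing $\Delta$. All proofs are in Appendix A. Theorems 1 and 2 assume
$$T\ge T_0,\qquad T^{3/4}\ge L\ell/\Delta^3,\qquad \rho\ge1/T.\tag{1}$$
Both algorithms of this section use
$$r=\lceil4\log T\rceil,\qquad K=\lceil4r/p\rceil .$$
Empirical means are computed from the current phase only, and play stops when the horizon is reached.

### 2.1 Upper bound

Discarding, replicably, those of $L$ arms whose gap is much larger than $G$ costs regret about $L^2/(\rho^2G)$. Testing the remaining arms at precision $\Delta$ costs about $L\ell G/\Delta^2$. Balancing these two costs gives the exponent $3/2$.

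**Algorithm 1 (Filter and Scan).** The input is $T,p,\Delta,\rho$. Set $G=\Delta\rho^{-1}\sqrt{L/\ell}$ and make arms $1,\dots,K$ active.

1. *Filter.* For each $k\ge1$ with $\epsilon_k:=2^{-k}\ge G$, in increasing order of $k$:
   - Pull each active arm $n_k=\lceil800K\rho^{-2}G^{-1/2}\epsilon_k^{-3/2}\rceil$ times.
   - Read $V_k$, uniform on $[0,1]$, from the seed. Set $\theta_k=\epsilon_k\lfloor V_k+\max_j\hat\mu_j/\epsilon_k\rfloor$.
   - Set $\alpha_j=\min\{\pi/2,\ ((\theta_k-\hat\mu_j)/\epsilon_k-3)_+\}$.
   - Consider the law on subsets that keeps each active arm $j$ independently with probability $\cos^2\alpha_j$. Draw the new active set from it by correlated sampling (Lemma 1), using a fresh part of the seed.
2. *Locate.* Pull each active arm $\lceil8\Delta^{-2}\log(80/p)\rceil$ times. Let $\theta$ be the $r$-th largest empirical mean.
3. *Scan.* Take the active arms in list order and pull each $\lceil24\Delta^{-2}\log T\rceil$ times. Commit to the first whose empirical mean exceeds $\theta-\Delta/2$.

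If a step cannot be carried out, play arm 1 until the end.

**Theorem 1.** *Under (1), on every reservoir in $\mathfrak B_{\Delta,p}$, Algorithm 1 is $\rho$-replicable and $\mathbb ER(T)\le C\mathcal R$.*

### 2.2 Lower bound

**Theorem 2.** *Under (1), every algorithm that is $\rho$-replicable on $\mathfrak B_{\Delta,p}$ has $\mathbb ER(T)\ge c\mathcal R$ on some reservoir in $\mathfrak B_{\Delta,p}$.*

The proof has two parts. First, to rule out a hidden class of better arms, the learner must do the equivalent of testing about $L$ arms $\ell/\Delta^2$ times each. Second, a replicable learner cannot concentrate these tests on good arms. A constant fraction of them goes to arms whose gap is of order $\min\{G,1\}$.

The difficulty in the second part is that a selected arm may later be pulled without limit, so the full trajectory can be very sensitive to its mean. We therefore examine each pull through the part of the trajectory that leads up to it. A maximal inequality then shows that the resulting sensitivities add up like $\sqrt L$ rather than $L$.

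**Remark 1.** The proof uses replicability on one reservoir only. The bound therefore also holds under the definition of [4], which requires replicability for every list.

### 2.3 Impossibility of adapting to $\Delta$

**Theorem 3.** *Fix $p$ and $\Delta$, and let $\nu$ give mass $1/2$ to each of $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2-\Delta)$. For each large $T$, consider an algorithm that is $1/16$-replicable on $\nu$ and has expected regret at most $\sqrt T$ throughout $\mathfrak B_{1/\log T,\,p}$. Then*
$$\liminf_{T\to\infty}\frac{\mathbb E_\nu R(T)}{\log T\,\log\log T}\ \ge\ \frac1{4000\,p\Delta}.$$

The regret hypothesis is mild. It holds for any algorithm whose regret is polynomial in $\log T$ and in the inverse gap. The next algorithm is of this kind and shows that the order in $T$ is exact. Its randomized gap test is modelled on the commitment rule of [14].

**Algorithm 2.** The input is $T,p,\rho$. Make arms $1,\dots,K$ active. In phase $k=1,2,\dots$, with $\epsilon_k=2^{-k}$ and $\rho_k=\rho/(10k^2)$:

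1. Pull each active arm $n_k=\lceil(\rho_k\epsilon_k)^{-2}\log(2K/\rho_k)\rceil$ times. Let $\theta$ be the $r$-th largest empirical mean.
2. Read $V_k$, uniform on $[1,2]$, from the seed. Let $g$ be the minimum of $|\theta-4\epsilon_k-\hat\mu_j|$ over the active arms.
3. If $g\ge V_k\epsilon_k$, remove all arms with $\hat\mu_j<\theta-4\epsilon_k$.

**Theorem 4.** *Let $T\ge3$. Algorithm 2 is $\rho$-replicable conditionally on every list. For every $\Delta\le 1/8$, on $\mathfrak B_{\Delta,p}$,*
$$\mathbb ER(T)\le C\,\frac{L\log^4(1/\Delta)}{\rho^2\Delta^2}\,\log\frac{L\log(1/\Delta)}{\rho}.$$
*For fixed $p,\rho,\Delta$ this is $O(\log T\log\log T)$.*

## 3 Best-arm identification

Let $\nu_q$ be the reservoir with mass $q$ on $\mathrm{Ber}(1/2+\Delta)$ and mass $1-q$ on $\mathrm{Ber}(1/2)$. The proofs for this section are in Appendix B.

### 3.1 Upper bound

**Algorithm 3.** Let $K=\lceil z/p\rceil$. Pull each of the first $K$ arms $\lfloor T/K\rfloor$ times, and spend any remaining rounds on arm 1. Recommend the first arm whose empirical mean exceeds $\max_j\hat\mu_j-\Delta/2$.

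**Theorem 5.** *If $z\ge1$, then on every reservoir in $\mathfrak B_{\Delta,p}$ Algorithm 3 satisfies*
$$\max\{\mathrm{err}(T),\mathrm{dis}(T)\}\le\frac{10z}{p}\,e^{-z/32}.$$
*The bound on $\mathrm{dis}(T)$ also holds on $\nu_q$ for every $q$.*

### 3.2 Lower bound

**Theorem 6.** *Let $T\ge2$, and consider any algorithm.*

*(a) On $\nu_p$, either $\mathrm{err}(T)\ge e^{-2z}/4$ or $\mathrm{dis}(T)>e^{-6z}/50$.*

*(b) Suppose that $\mathrm{err}(T)\le\beta$ on $\nu_p$, and that $\mathrm{dis}_{\rm out}(T)\le\beta$ on $\nu_q$ for all $q\in(0,p]$. Then $\beta\ge e^{-6z}/(24T^2)$.*

By (a), making both error and disagreement at most $\delta<1/50$ requires
$$T\ge\frac{\log^2(1/(50\delta))}{36\,p\Delta^2}.$$
Part (b) leaves the pulls unconstrained. Neither part has an analogue for a fixed finite set of arms with gap $\Delta$. There, uniform allocation with the rule of Algorithm 3 makes both probabilities exponentially small in $T$.

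The idea of (a) is that a highly replicable learner cannot act on what it sees of an arm until that arm has been pulled about $z/\Delta^2$ times. It can afford this for only about $z/p$ arms, and with probability $e^{-O(z)}$ all of those are sub-optimal.

## 4 Conclusion and open questions

The rates of [3] require the noise to influence which arms are used. Once this is forbidden, identification falls back to the subsampling rate. For small gaps, the regret lands at $\log^{3/2}T$, between the rate of [3] and that of subsampling.

Two questions remain. Theorems 3 and 4 match in $T$ but not in $\Delta$ and $\rho$. We also do not know the optimal exponent when only the recommendations must agree and only on $\nu_p$, which is a noisy form of FIND1 [5].

## A Cumulative regret proofs

### A.1 Upper bound

**Proof of Theorem 1.** We analyse the algorithm without truncation, since stopping at $T$ can only reduce regret and disagreement. By (1), both $K$ and the number of filter phases are at most $T$.

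**Step 1: A good event.** Chernoff's and Hoeffding's inequalities bound the following four failures.

- The first $K$ arms contain fewer than $2r$ optimal arms. This has probability at most $e^{-r/2}\le T^{-2}$.
- In some filter phase $k$, an estimate is off by more than $\epsilon_k$. Since $n_k\epsilon_k^2\ge800K$, this has probability at most $2KTe^{-1600K}\le T^{-2}$.
- In Locate, at least $r$ estimates are off by more than $\Delta/4$. Each is off with probability at most $p/40$, and $K\le5r/p$. So this has probability at most $\binom Kr(p/40)^r\le(5e/40)^r\le T^{-2}$.
- In Scan, some estimate is off by at least $\Delta/4$. This has probability at most $2KT^{-3}\le2T^{-2}$.

Suppose that none of these occurs. By induction on $k$, all optimal arms among the first $K$ stay active. Indeed, if they are active in phase $k$, then $|\theta_k-\mu^*|\le2\epsilon_k$, so each of them has $\alpha_j=0$. Any arm that is kept has $\theta_k-\hat\mu_j<(3+\pi/2)\epsilon_k$, and hence gap at most $8\epsilon_k$. After filtering, all active gaps are thus at most $\min\{16G,1\}$.

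In Locate, at most $r-1$ estimates exceed $\mu^*+\Delta/4$, and at least $r$ are at least $\mu^*-\Delta/4$. Hence $|\theta-\mu^*|\le\Delta/4$. Scan then commits to the first optimal arm $J$ of the list.

**Step 2: Replicability.** Suppose that both runs enter phase $k$ with the same active set, and let $\hat\mu,\hat\mu'$ be their vectors of estimates. Given these vectors, $\theta_k\ne\theta_k'$ has probability at most $\|\hat\mu-\hat\mu'\|_2/\epsilon_k$.

If $\theta_k=\theta_k'$, the two laws on subsets have Hellinger affinity $\prod_j\cos(\alpha_j-\alpha_j')$. Their total variation distance is therefore at most
$$\Big(1-\prod_j\cos^2(\alpha_j-\alpha_j')\Big)^{1/2}\le\|\alpha-\alpha'\|_2\le\|\hat\mu-\hat\mu'\|_2/\epsilon_k .$$
We have $\mathbb E\|\hat\mu-\hat\mu'\|_2^2\le K/(2n_k)$. By Lemma 1, the runs separate in phase $k$ with probability at most
$$\frac3{\epsilon_k}\sqrt{\frac K{2n_k}}\le\frac{3\rho}{40}\Big(\frac G{\epsilon_k}\Big)^{1/4}.$$
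These terms sum to less than $\rho/2$. If the active sets agree and both runs are on their good events, the trajectories coincide. So $\mathrm{dis}(T)\le\rho/2+10T^{-2}\le\rho$.

**Step 3: Regret.** Note that $\mathcal R=\min\{G,1\}L\ell/\Delta^2$. The failures contribute at most $1$. Filter is empty unless $G\le1/2$, and in that case it costs at most
$$\sum_k16Kn_k\epsilon_k\le CL^2/(\rho^2G)=C\mathcal R.$$
Locate costs at most $CK\ell\Delta^{-2}\min\{G,1\}\le C\mathcal R$. Since $\mathbb EJ\le1/p$, Scan costs at most $CL\Delta^{-2}\min\{G,1\}\le C\mathcal R$ in expectation. ∎

### A.2 Lower bound

Theorems 2 and 3 both follow from one proposition. Let $\nu$ be a Bernoulli reservoir with positive masses $w_0,\dots,w_m$ on means
$$\tfrac12=y_0>y_1>\dots>y_m\ge\tfrac14,$$
where $m\ge1$ and $w_0\ge1/4$. For $\epsilon\in(0,1/2)$, let $\nu'$ be obtained by moving mass $p$ from the mean $1/2$ to the mean $1/2+\epsilon$. Then $\nu'\in\mathfrak B_{\epsilon,p}$.

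For an integer $n\ge1$ and $0\le i<m$, define $\chi_i\ge0$ by
$$\chi_i^2=\chi^2\big(\mathrm{Ber}(y_{i+1})^{\otimes n}\,\big\|\,\mathrm{Ber}(y_i)^{\otimes n}\big)=\Big(1+\frac{(y_i-y_{i+1})^2}{y_i(1-y_i)}\Big)^n-1 .$$

**Proposition 1.** *Let $M=\lfloor L/44\rfloor\ge1$ and $S=nM$. Assume that $S\le T/2$, that $e^{4n\epsilon^2}\le1/(4p)$, that $\chi_i\le1/4$ for $1\le i<m$, and that*
$$\frac{\chi_0}{w_0}+5\rho\max_{1\le i<m}\frac{\chi_i}{w_i}\le\frac{\sqrt M}{32},\tag{2}$$
*where an empty maximum is $0$. Then every algorithm that is $\rho$-replicable on $\nu$ satisfies*
$$\mathbb E_{\nu'}R(T)\ge\frac{\epsilon T^{3/4}}{22}\qquad\text{or}\qquad\mathbb E_\nu R(T)\ge\frac3{16}\,w_mS\,(y_0-y_m).$$

**Proof.** Let $\mu=(\mu_j)_{j\le T}$ be drawn from $\nu$. A *prefix* is a sequence $b=(b_1,\dots,b_t)$ of arms with $t\le T$. Let $E_b$ be the event that a run begins with $b$, and put $\phi_b(\mu)=\mathbb P(E_b\mid U,\mu)$.

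Let $D$ be the probability of disagreement given $(U,\mu)$, so that $\mathbb ED\le\rho$. We have $D\ge2\phi_b(1-\phi_b)$ for every $b$. Also, the most likely full trajectory has conditional probability at least $1-D$.

The event $\{D\le1/4\}$ has probability at least $3/4$. On it there is a unique full trajectory $B$ with $\phi_B\ge3/4$. Let $N_j$ be the number of times that $j$ occurs in $B$, and put $Z=\sum_j\min\{N_j,n\}$. At least one of the following holds:
$$\text{(I)}\quad\mathbb P(D\le\tfrac14,\ Z<S)\ge\tfrac14,\qquad\qquad\text{(II)}\quad\mathbb P(D\le\tfrac14,\ Z\ge S)\ge\tfrac12 .$$

**Step 1: Case (I) gives large regret on $\nu'$.** Generate a list from $\nu'$ by raising each arm of mean $1/2$ independently with probability $q=p/w_0\le4p$. Fix $(U,\mu)$ in the event of (I). Call $j$ *heavy* if $N_j\ge n$, and *light* otherwise. Let $H$ be the number of heavy arms.

Light arms receive fewer than $S\le T/2$ pulls in $B$. So if no heavy arm is raised and the run follows $B$, the regret is at least $\epsilon T/2$.

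No heavy arm is raised with probability at least $e^{-2qH}$. Condition on this. The event $E_B$ depends only on the first $N_j$ rewards of each arm $j$. Their joint law was a product $\bigotimes P_j$ before raising, and is now a product $\bigotimes Q_j$. The factors differ only for light arms of mean $1/2$. For such an arm, $Q_j=(1-q)P_j+qP_j^+$ with $P_j^+=\mathrm{Ber}(1/2+\epsilon)^{\otimes N_j}$. Hence
$$\mathrm{KL}(P_j\|Q_j)\le\chi^2(P_j\|Q_j)\le\frac{q^2}{1-q}\chi^2(P_j^+\|P_j)\le2q^2\big(e^{4N_j\epsilon^2}-1\big)\le\frac{2qN_j}n .$$
The last step uses convexity of the exponential and $qe^{4n\epsilon^2}\le1$.

By Lemma 2, the probability that no heavy arm is raised and the run follows $B$ is at least
$$\exp\Big(-2qH-1-\frac{8q}{3n}\sum_{j\text{ light}}N_j\Big)\ge\exp\Big(-1-\frac{8qZ}{3n}\Big)\ge\exp\Big(-1-\frac{32pM}3\Big)\ge\frac{T^{-1/4}}e .$$
Averaging over $(U,\mu)$ gives $\mathbb E_{\nu'}R(T)\ge\epsilon T^{3/4}/(8e)$, which is the first conclusion. From now on assume (II).

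**Step 2: Counted pulls.** Going through a sequence of pulls in order, call a pull *counted* if its arm has been pulled fewer than $n$ times before, and fewer than $S$ earlier pulls were counted. Let $\mathcal C$ be the set of prefixes whose last pull is counted. This set is deterministic. For $b\in\mathcal C$, let $j(b)$ be its last arm, and define its *level* $i(b)$ by $\mu_{j(b)}=y_{i(b)}$.

Let $\Psi(x)=\min\{1,(4x-2)_+\}$. This function is $4$-Lipschitz, vanishes on $[0,1/2]$, equals $1$ on $[3/4,1]$, and satisfies $\Psi(x)\le4x/3$. Put
$$W_i=\frac1{w_i}\,\mathbb E\sum_{b\in\mathcal C}\Psi(\phi_b(\mu))\,\mathbf 1\{i(b)=i\}.$$
On the event of (II), $B$ has $S$ counted pulls, and all its prefixes have $\Psi(\phi_b)=1$. Therefore
$$\sum_iw_iW_i\ge S/2.\tag{3}$$
Each pull of an arm of mean $y_m$ costs $y_0-y_m$. Since $\phi_b\ge\frac34\Psi(\phi_b)$,
$$\mathbb E_\nu R(T)\ge\tfrac34\,w_mW_m\,(y_0-y_m).\tag{4}$$
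It remains to show that $W_m\ge S/4$.

**Step 3: Comparing levels.** If $\mu_j=y_i$ with $i<m$, let $\mu^j$ be the vector $\mu$ with $\mu_j$ replaced by $y_{i+1}$. The coordinates of $\mu$ are independent of each other and of $U$. So, term by term,
$$W_{i+1}=\frac1{w_i}\,\mathbb E\sum_{b\in\mathcal C}\Psi(\phi_b(\mu^{j(b)}))\,\mathbf 1\{i(b)=i\}.$$
Put $\delta_b=\big(\Psi(\phi_b(\mu))-\Psi(\phi_b(\mu^{j(b)}))\big)_+$. Telescoping gives, for every $i$,
$$W_i-W_m\le\Gamma:=\mathbb E\sum_{b\in\mathcal C:\ i(b)<m}\frac{\delta_b}{w_{i(b)}} .\tag{5}$$

**Step 4: Bounding $\Gamma$.** Fix $(U,\mu)$. If $\delta_b>0$ then $\phi_b(\mu)>1/2$. Two events of probability above $1/2$ intersect, so of any two such prefixes, one extends the other. They thus form a single chain, and at most $S$ of them lie in $\mathcal C$.

Let $\Lambda_j$ be the likelihood ratio of $\mu^j$ against $\mu$ for the first $n$ rewards of arm $j$. Given $(U,\mu)$, the variables $\Lambda_j-1$ are independent and centred, with variance $\chi_i^2$ when $\mu_j=y_i$. For $b\in\mathcal C$, the event $E_b$ involves fewer than $n$ rewards of arm $j(b)$. Hence
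$$\delta_b\le4\,\big|\phi_b(\mu^{j(b)})-\phi_b(\mu)\big|=4\,\big|\mathbb E[\mathbf 1_{E_b}(\Lambda_{j(b)}-1)\mid U,\mu]\big| .$$

Split the counted prefixes of the chain into $n$ groups. Group $k$ consists of those that end with the $k$-th pull of their last arm, and has size $s_k$. Within a group the last arms are distinct and the events $E_b$ are nested, so Lemma 3 applies. Moreover $\sum_k\sqrt{s_k}\le\sqrt{nS}$. For any set $I\subseteq\{0,\dots,m-1\}$ of levels, we obtain
$$\sum_{b\in\mathcal C:\ i(b)\in I}\frac{\delta_b}{w_{i(b)}}\le8\sqrt{nS}\,\max_{i\in I}\frac{\chi_i}{w_i}.\tag{6}$$

For the levels $1\le i<m$ we gain a further factor $5\rho$. There, $|\phi_b(\mu^{j(b)})-\phi_b(\mu)|\le\chi_i/2\le1/8$. If $\delta_b>0$, then $\phi_b(\mu^{j(b)})<3/4$, so $1/2<\phi_b(\mu)<7/8$. This forces $D\ge7/32>1/5$, which has probability at most $5\rho$.

Apply (6) with $I=\{0\}$ and with $I=\{1,\dots,m-1\}$. By (2),
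$$\Gamma\le8\sqrt{nS}\cdot\frac{\sqrt M}{32}=\frac S4 .$$
By (3) and (5), $W_m\ge S/4$. Now (4) gives the second conclusion. ∎

**Proof of Theorem 2.** Take $\epsilon=\Delta$, and set
$$n=\Big\lfloor\frac{\ell}{8\Delta^2}\Big\rfloor,\qquad m-1=\Big\lfloor\min\Big\{\frac{\sqrt M}{160\rho},\ \sqrt n\Big\}\Big\rfloor .$$
For $T\ge T_0$ we have $M\ge L/88$, $n\ge\ell/(9\Delta^2)$ and $m\ge2$. Let $w_0=w_m=1/4$, let $w_i=1/(2(m-1))$ for $1\le i<m$, and let
$$y_i=\frac12-\Delta-\frac{i-1}{10\sqrt n}\qquad(1\le i\le m).$$
Then $y_m\ge1/4$, and both $\nu$ and $\nu'$ lie in $\mathfrak B_{\Delta,p}$.

We check the hypotheses of Proposition 1.

- Condition (1) gives $S\le T/2$.
- We have $e^{4n\Delta^2}\le p^{-1/2}\le1/(4p)$.
- For $1\le i<m$ we have $\chi_i^2\le e^{0.06}-1<1/16$. Hence $5\rho\chi_i/w_i\le2.5\rho(m-1)\le\sqrt M/64$.
- We have $\chi_0/w_0\le4p^{-1/4}\le\sqrt M/64$ for $T\ge T_0$.

The first conclusion of the proposition gives regret at least $\Delta T^{3/4}/22\ge\mathcal R/22$, by (1). The second gives regret at least
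$$c\,nM\,\frac{m-1}{\sqrt n}\ \ge\ c'\min\Big\{\frac{M^{3/2}\sqrt n}\rho,\ Mn\Big\}\ \ge\ c''\mathcal R.\qquad∎$$

### A.3 Impossibility of adaptation to $\Delta$

**Proof of Theorem 3.** Apply Proposition 1 with $\rho=1/16$, $m=1$, $w_0=w_1=1/2$ and $y_1=1/2-\Delta$. Take
$$\epsilon=\frac1{\log T},\qquad n=\Big\lfloor\frac{\log M}{8\Delta^2}\Big\rfloor .$$
As $T\to\infty$ we have $M\to\infty$, $n\epsilon^2\to0$ and $S=o(T)$. Also $\chi_0/w_0\le2M^{1/4}$. So all hypotheses hold for large $T$.

The first conclusion is excluded, because $\nu'\in\mathfrak B_{1/\log T,p}$ and $\epsilon T^{3/4}/22>\sqrt T$. Therefore
$$\mathbb E_\nu R(T)\ge\frac3{32}\,nM\Delta=(1+o(1))\,\frac{3}{11264}\,\frac{\log T\log\log T}{p\Delta}.\qquad∎$$

**Proof of Theorem 4.** Generate independent estimates in advance for all $K$ arms and all phases. Call an estimate of phase $k$ *inaccurate* if its error exceeds $\rho_k\epsilon_k$. By Hoeffding's inequality, this has probability at most $\rho_k/K$. The $r$ empirically best arms are never removed, so $\theta$ is always defined.

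*Replicability.* Suppose that both runs enter phase $k$ with the same active set. With probability at least $1-2\rho_k$, all their estimates in this phase are accurate. Then each quantity $\theta-\hat\mu_j$, and hence $g$, differs between the runs by at most $4\rho_k\epsilon_k$. So the two tests disagree with probability at most $4\rho_k$. If both tests pass, the same arms are removed, because $4\rho_k<1$. The total probability of disagreement is at most $6\sum_k\rho_k\le\rho$.

*Regret.* Let $F$ be the event that the first $K$ arms contain fewer than $2r$ optimal arms, or that at least $r$ estimates in total are inaccurate. Then
$$\mathbb P(F)\le e^{-r/2}+\Big(\sum_k\rho_k\Big)^r\le2T^{-2}.$$
Outside $F$ we always have $\theta\le\mu^*+\rho_k\epsilon_k$. An optimal arm can then be removed only when its own estimate is inaccurate. So at least $r$ optimal arms stay active for ever.

Let $k_0=\lceil\log_2(8/\Delta)\rceil$. Outside $F$, consider a phase $k\ge k_0$ with no inaccurate estimate. Optimal arms have $|\theta-\hat\mu_j|\le\epsilon_k$, while all others have $\theta-\hat\mu_j\ge7\epsilon_k$. So $g\ge3\epsilon_k$, and every sub-optimal arm is removed.

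Each phase contains an inaccurate estimate with probability at most $1/160$, independently of the other phases. Hence
$$\mathbb ER(T)\le1+K\sum_{k\le k_0}n_k+K\sum_{i\ge1}160^{-i}n_{k_0+i}\le CKn_{k_0},$$
where we used that $n_k$ is of order $4^kk^4\rho^{-2}\log(Kk/\rho)$. This is the stated bound. ∎

## B Best-arm identification proofs

### B.1 Upper bound

**Proof of Theorem 5.** We have $K\le2z/p$ and $\lfloor T/K\rfloor\ge z/(4\Delta^2)$. So all estimates have error less than $\Delta/4$, except with probability at most $(4z/p)e^{-z/32}$.

Suppose that each of the first $K$ arms either has the highest mean among them or lies at least $\Delta$ below it. With such estimates, the algorithm then recommends the first arm of highest mean. On $\nu_q$ this condition always holds. On $\mathfrak B_{\Delta,p}$ it holds whenever one of the $K$ arms is optimal, which fails with probability at most $e^{-pK}\le e^{-z}$.

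The pulls are deterministic, so a union bound over the two runs completes the proof. ∎

### B.2 Lower bound

Write $x_j=1$ if arm $j$ has mean $1/2+\Delta$, and $x_j=0$ otherwise.

**Proof of Theorem 6(a).** Treat the recommendation as action number $T+1$. As before, $E_b$ is the event that a run begins with the prefix $b$. Let $n=\lceil z/\Delta^2\rceil$, and let $I(b)$ be the set of arms that occur at least $n$ times in $b$. Since $pT=z^2/\Delta^2$,
$$(1-p)^{|I(b)|}\ge(1-p)^{(T+1)/n}\ge e^{-2pT/n}\ge e^{-2z}.\tag{7}$$

Assume that $\mathrm{dis}(T)\le e^{-6z}/50$. With probability at least $1/2$, the conditional probability of disagreement given the seed is at most $e^{-6z}/25$. Fix such a seed.

Let $\mathbb P_b$ be the law of the list and the rewards, conditioned on $x_j=0$ for all $j\in I(b)$. By (7), the probability of disagreement under $\mathbb P_b$ is at most $0.08\kappa$, where $\kappa=e^{-4z}/2$.

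**Step 1: A likely trajectory.** We construct prefixes $b$ of every length up to $T+1$ with $\mathbb P_b(E_b)\ge0.8$. The empty prefix starts the induction.

Given $b$, consider its one-step extensions $ba$, and put $f_a=\mathbb P_b(E_{ba})$. The event $E_{ba}$ involves at most $n-1$ rewards of each arm outside $I(b)$. The two possible laws of these rewards have divergence at most $4\Delta^2(n-1)\le4z$. By Lemma 2, their total variation distance is at most $1-\kappa$. The arms in $I(b)$ have constant $x_j$ under $\mathbb P_b$.

Lemma 4 therefore shows that, under $\mathbb P_b$, the first run follows $ba$ and the second does not with probability at least $\kappa f_a(1-f_a)$. For different $a$ these events are disjoint, and each implies disagreement. Hence
$$\sum_af_a(1-f_a)\le0.08,\qquad\sum_af_a=\mathbb P_b(E_b)\ge0.8 .$$
So some $a$ has $f_a\ge0.9$. Passing from $\mathbb P_b$ to $\mathbb P_{ba}$ conditions on at most one more arm being sub-optimal, an event of probability $1-p\ge1/2$. Thus $\mathbb P_{ba}(E_{ba})\ge0.8$.

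**Step 2: Conclusion.** Let $b$ be the final prefix, of length $T+1$. Under $\mathbb P_b$, its last entry is an optimal arm with probability at most $p$. So the algorithm errs with $\mathbb P_b$-probability at least $0.8-p\ge1/2$. Removing the conditioning by (7), and averaging over the seed, gives $\mathrm{err}(T)\ge e^{-2z}/4$. ∎

**Proof of Theorem 6(b).** Let $q_0=1/(4T)$. If $p\le q_0$, then with probability at least $3/4$ none of the first $T$ arms is optimal, so $\beta\ge3/4$. We may therefore assume that $p>q_0$ and $\beta\le1/16$.

Let $x=(x_j)_{j\le T}$ and $\phi_a(x)=\mathbb P(\hat a=a\mid U,x)$. Let $D(x)$ be the probability, given $(U,x)$, that two recommendations differ. For each seed, define
$$F=\{x:\ \text{some }a\text{ has }\phi_a(x)\ge3/4\text{ and }x_a=0\}.$$
For $x\in F$ this arm is unique, and we call it $a(x)$. Let $f(q)=\mathbb P_q(x\in F)$, where $\mathbb P_q$ is taken over the seed and a list from $\nu_q$. Then
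$$f(p)\le\tfrac43\beta,\qquad f(q_0)\ge\mathbb P_{q_0}(x=0)-\mathbb P_{q_0}(D>\tfrac14)\ge\tfrac12 .$$

Let $x^{j,0}$ and $x^{j,1}$ be $x$ with coordinate $j$ set to $0$ and to $1$. Differentiating the product measure (the Margulis–Russo formula) gives
$$-f'(q)\le\sum_j\mathbb P_q\big(x^{j,0}\in F,\ x^{j,1}\notin F\big).\tag{8}$$

Put $n=z/\Delta^2$. For $x\in F$, call $j$ *watched at $x$* if $j=a(x)$, or if the expected number of pulls of $j$ given $(U,x)$ exceeds $n$. At most $1+T/n$ arms are watched. The part of (8) in which $j$ is watched at $x^{j,0}$ is thus at most
$$\frac{1+T/n}{1-q}\,f(q)\le\lambda f(q),\qquad\text{where }\lambda=2+2T/n .$$

Now suppose that $x^{j,0}\in F$, that $j$ is not watched there, and that $x^{j,1}\notin F$. Write $a=a(x^{j,0})$, so that $a\ne j$. We have $\mathrm{KL}(\mathrm{Ber}(1/2)\|\mathrm{Ber}(1/2+\Delta))\le3\Delta^2$. By the divergence decomposition [15, Lemma 15.1], the runs under $x^{j,0}$ and $x^{j,1}$ have divergence at most $3n\Delta^2=3z$.

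Lemma 2 gives $\phi_a(x^{j,1})\ge e^{-1-4z}$. Also $\phi_a(x^{j,1})<3/4$, because $x^{j,1}\notin F$. Hence $D(x^{j,1})\ge e^{-1-4z}/2$. By Markov's inequality, this has probability at most $2e^{1+4z}\beta/q$.

Summing over $j$, we obtain for $q\in[q_0,p]$
$$-f'(q)\le\lambda f(q)+22\,T^2e^{4z}\beta .$$
Since $\lambda p=2p+2z\le\frac12+2z$, integration yields
$$\tfrac43\beta\ \ge\ f(p)\ \ge\ \tfrac12e^{-1/2-2z}-22\,p\,T^2e^{4z}\beta .$$
Rearranging gives $\beta\ge e^{-6z}/(24T^2)$. ∎

## C Technical lemmas

**Lemma 1** (Correlated sampling [7, 13]). *For every finite set there are a random variable $V$ and a map $s$ with the following property. For all laws $P,Q$ on the set, $s(P,V)$ has law $P$, and $\mathbb P(s(P,V)\ne s(Q,V))\le2\,\mathrm{TV}(P,Q)$.*

**Lemma 2.** *For any laws $P,Q$ we have $1-\mathrm{TV}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$. If $P(E)\ge3/4$, then $Q(E)\ge\exp(-1-\frac43\mathrm{KL}(P\|Q))$.*

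**Proof.** The first claim is the Bretagnolle–Huber inequality [15, Theorem 14.2]. For the second, data processing gives $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$, and $\frac43\log2<1$. ∎

**Lemma 3.** *Let $Y_1,\dots,Y_s$ be independent and centred, with $\mathbb EY_k^2\le v^2$. Let $E_1\supseteq\dots\supseteq E_s$ be arbitrary events on the same space. Then*
$$\sum_k\big|\mathbb E[\mathbf 1_{E_k}Y_k]\big|\le2v\sqrt s .$$

**Proof.** Let $\sigma_k\in\{-1,1\}$ be the sign of $\mathbb E[\mathbf 1_{E_k}Y_k]$, and let $A_k=\sum_{i\le k}\sigma_iY_i$, with $A_0=0$. The events are nested, so $\sum_k\sigma_k\mathbf 1_{E_k}Y_k=A_\tau$, where $\tau$ is the number of them that occur. Although $\tau$ need not be a stopping time, Doob's inequality gives
$$\mathbb EA_\tau\le\mathbb E\max_k|A_k|\le2(\mathbb EA_s^2)^{1/2}\le2v\sqrt s.\qquad∎$$

**Lemma 4.** *Let $\kappa\in(0,1)$, and let $(x_j,X_j)$ be finitely many independent pairs, with $x_j\in\{0,1\}$ and $X_j$ taking finitely many values. Suppose that, for each $j$, either $x_j$ is constant or the two conditional laws of $X_j$ are at total variation distance at most $1-\kappa$. Let $E$ be an event determined by $(X_j)_j$, and put $\phi=\mathbb P(E\mid x)$. Then*
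$$\mathbb E[\phi(1-\phi)]\ge\kappa\,\mathbb P(E)(1-\mathbb P(E)).$$

**Proof.** Fix $j$. We may generate $X_j$ using a coin independent of $x_j$, in such a way that with probability $\kappa$ it is drawn from a law that does not depend on $x_j$. Let $A$ be the complementary event. For any function $h$ of $X_j$,
$$\operatorname{Var}\mathbb E[h\mid x_j]=(1-\kappa)^2\operatorname{Var}\mathbb E[h\mid x_j,A]\le(1-\kappa)^2\operatorname{Var}(h\mid A)\le(1-\kappa)\operatorname{Var}h .$$
So conditional expectation given $x_j$ fixes constants and has norm at most $\sqrt{1-\kappa}$ on centred functions. The tensor product of these operators has the same two properties; this is the tensorization of maximal correlation [16]. Hence $\operatorname{Var}\phi\le(1-\kappa)\mathbb P(E)(1-\mathbb P(E))$. The claim follows from the identity $\mathbb E[\phi(1-\phi)]=\mathbb P(E)(1-\mathbb P(E))-\operatorname{Var}\phi$. ∎
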